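# A Pulsed Atom in Front of a Sufficiently Distant Mirror is a Universal Reservoir Computer in a Single Run

Claude

*Autonomous unpublished manuscript*

## Abstract

Universality theorems for quantum reservoirs usually concern expectation values, and measuring these takes many copies of the machine or many replays of the input. We show that one two-level atom in front of a mirror needs neither. We use the standard delayed-feedback model, without dephasing, and keep saturation and measurement noise in full. Once the mirror is far enough away, a linear readout of a single homodyne record approximates any fading-memory map in mean square. The drive is a train of short pulses, affine in the current input and independent of the target.

For lossless symmetric coupling we also bound the cost. With pulses adapted to the target, a Volterra polynomial of depth $M$ and unit coefficient mass is computed to error $\epsilon$ in $M^4\epsilon^{-2}$ atomic lifetimes per symbol, up to logarithms. The nonlinear order enters this time only logarithmically. On translation-invariant target classes with independent uniform inputs, the atom matches the error of any linear-readout reservoir with a white-noise floor to within a factor of three. Its time per symbol is that reservoir's signal-to-noise budget times $M^4$ and logarithms. The pulse bandwidth is polynomial, though far beyond present hardware. At a fixed mirror distance, no drive and no measurement within the current clock period gives single-run universality.

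## 1 Introduction

How many atoms does a one-atom computer use? A reservoir computer is a driven system in which only the readout is trained [1, 2]. It is universal if it can approximate every map with fading memory [3, 4]. Ehlers et al. [5] recently proved universality for a very small reservoir, an atom in front of a mirror. Like earlier theorems for quantum reservoirs [6, 7], theirs is about expectation values. Their shot budget is tens of thousands of repetitions at percent precision, and it grows factorially with the nonlinear order. On a live data stream, each repetition is either another atom or a replay from an external memory. Such a memory already holds the history that the reservoir was meant to store.

That theorem also treats the atom as a linear element and puts the nonlinearity in the readout. Its certified operating point needs a bandwidth exponential in the memory depth. Ref. [5] accordingly ends with two questions: does the guarantee survive saturation, and can the cost be reduced to the information-theoretic floor?

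Related work meets parts of this demand. Cosine networks realized in multi-qubit circuits give dimension-free rates with a linear readout [8, 9], but the circuits are rerun to estimate probabilities and the recurrent state is stored classically. A squeezed-light reservoir has universality and cost bounds with a readout of growing polynomial order [10]. García-Beni et al. [11] operate a Gaussian reservoir in real time by housing an ensemble of pulses in a fibre loop, an idea we borrow. The limits set by sampling noise are studied in Refs. [12, 13].

Here we treat both questions for the delayed-feedback Hamiltonian that Ref. [5] simulates. We allow periodic input masks, as is usual for delay reservoirs [14]. We prove that the saturable atom evaluates an arbitrary one-layer cosine network of its last $M$ inputs, in every clock period of one indefinitely long run (Box 1). This gives single-run universality whenever any light returns from the mirror. For lossless symmetric coupling it gives polynomial resources, and on translation-invariant classes it reaches the noise floor up to $M^4$ and logarithms. A converse shows that the mirror distance has to grow.

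> **Box 1 | How the loop computes.** A resonant atom reflects light, so a weak pulse can bounce between atom and mirror many times. Each reflection delays it by about one atomic lifetime. Viewed once per round trip, the pulse therefore drifts along the loop, and it drifts only while it is stored in the atom. A phase kick applied to the atom at the same instant of every round trip then acts as a gate that the whole pulse crosses exactly once. We place $M$ gates one clock period of drift apart, each with an angle proportional to the *current* input. The pulse leaves the last gate carrying a weighted sum of the last $M$ inputs in its phase, and the detector reads the cosine. One stretch of the loop, which we call a lane, is thus one neuron. A longer loop holds more lanes, and summing over lanes averages the noise.

## 2 Results

### 2.1 The device and its record

Let $\sigma=|0\rangle\langle1|$. The guided field $b$ meets the atom on its way to the mirror and again after the round-trip time $\tau$. For a resonant drive, in the rotating-wave and flat-coupling approximations [5, 15],

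$$
H(t)=\tfrac12\big(\Omega(t)\sigma^\dagger+\text{h.c.}\big)+i\Big[\big(\sqrt{\gamma_1}\,b^\dagger(t)+\sqrt{\gamma_2}\,e^{-i\phi}b^\dagger(t-\tau)+\sqrt{\gamma_0}\,b_{\rm loss}^\dagger(t)\big)\sigma-\text{h.c.}\Big].\tag{1}
$$

The rate $\gamma_0\ge0$ collects unguided emission and light lost at the mirror. We assume $\gamma_1,\gamma_2>0$ and write

$$
\gamma=\gamma_0+\gamma_1+\gamma_2,\qquad r=2\sqrt{\gamma_1\gamma_2}/\gamma\in(0,1].
$$

Lossless symmetric coupling is the case $r=1$. The run begins at $t=0$ with the field in vacuum and the atom in any state.

The outgoing light reaches a homodyne detector with fixed phase and efficiency $\eta\in(0,1]$, whose record is $dI$. Inputs $u_k\in[-1,1]$ enter, and outputs $\hat y_k$ leave, through

$$
\Omega(t)=\Omega_0(t)+u_k\,\Omega_1(t)\quad\big(kT\le t<(k+1)T\big),\qquad \hat y_k=\int_0^T w(s)\,dI(kT+s).\tag{2}
$$

The *masks* $\Omega_0,\Omega_1$ are complex and $T$-periodic. The real *window* $w$ is the trained readout. Neither the encoder nor the readout stores anything between periods, and neither is nonlinear. With a harmonic oscillator in place of the atom, the mean output would be affine in the inputs.

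The output $\hat y_k$ is the random number produced in one run, and $\mathbb E$ averages over the measurement outcomes. We write $\mathbf u_k=(u_k,\dots,u_{k-M+1})$. The letter $C$ denotes absolute constants.

### 2.2 Universality in a single run

**Theorem 1 (Cosine networks in a single run).** *Let $M,N\ge1$ and $0<\delta\le\frac12$. There is an even integer $R\le CM\ln(M/\delta)$, depending only on $M$ and $\delta$, with the following property. Put*

$$
\Lambda=r^{-1}e^{2MR(1-r)/r}.
$$

*Take any $a_1,\dots,a_N\in\mathbb R^M$, any $\beta_1,\dots,\beta_N\in\mathbb R$, any phase $\phi$, and any delay with $\gamma\tau\ge CNMR/r$. Set $T=R\tau$. Then there are piecewise-constant masks and windows $w_1,\dots,w_N$ such that, for every $c\in\mathbb R^N$, the window $w=\sum_\ell c_\ell w_\ell$ gives*

$$
\mathbb E\Big(\hat y_k-\sum_{\ell=1}^N c_\ell\cos(a_\ell\cdot\mathbf u_k+\beta_\ell)\Big)^2\le \frac{CR\Lambda}{\eta}\,\|c\|_2^2+\delta\,\|c\|_1^2\tag{3}
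$$

*for every input sequence, every initial atomic state and every $k\ge M$. The drive consists of pulses of duration $h$, where*

$$
\frac1{\gamma h}\le C\Big(\frac{M^2R^3\Lambda}{r\delta}\Big)^2,\qquad |\Omega|\le\frac{3\big(\pi+\max_\ell\|a_\ell\|_\infty\big)}{h}.
$$

The first term of Eq. (3) is what independent noise on each neuron would produce. The second covers bias and correlations between neurons. Neither grows with the length of the run or with the frequencies $a_\ell$. The loss factor $\Lambda$ equals one at $r=1$ and stays bounded while $1-r\le1/(MR)$.

A target $y_k=F(u_k,u_{k-1},\dots)$ has *fading memory* if $F$ is continuous on $[-1,1]^{\mathbb N}$ in the product topology.

**Corollary 1 (Single-run universality).** *Fix the rates, $\phi$ and $\eta$. To each sufficiently large delay $\tau$ one can assign a clock period, masks and a washout time $k_0$, all independent of the target, so that the following holds. For every fading-memory target and every $\epsilon>0$, every sufficiently large $\tau$ admits a window with $\mathbb E(\hat y_k-y_k)^2\le\epsilon^2$ for all inputs and all $k\ge k_0$.*

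### 2.3 Polynomial cost at every nonlinear order

**Corollary 2 (Volterra targets).** *Let $r=1$ and $0<\epsilon\le\frac12$. Let $F(\mathbf u_k)$ be a polynomial of degree at most $d\ge1$ whose coefficients have absolute sum at most one. Put $\mathcal L=\ln(2Md/\epsilon)$. There are masks and a window, both depending on $F$, such that $\mathbb E(\hat y_k-F(\mathbf u_k))^2\le\epsilon^2$ for all inputs and all $k\ge M$, with*

$$
\gamma\tau\le\frac{CM^3\mathcal L^2}{\eta\epsilon^2},\qquad \gamma T\le\frac{CM^4\mathcal L^3}{\eta\epsilon^2},\qquad \frac1{\gamma h}\le\frac{CM^{10}\mathcal L^6}{\epsilon^4},\qquad |\Omega|h\le\frac{Cd^2}{\epsilon}.
$$

The time $T$ includes all averaging. Ref. [5] argued from simulations that saturation removes the factorial cost of high-order readout. In Corollary 2 the order enters the measurement time only through a logarithm. For example, the product of the last $M$ inputs is computed with every resource polynomial in $M$.

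### 2.4 One atom against every linear-readout reservoir

Corollary 2 adapts the masks to the target. We now keep one pair of masks for a whole class of targets and compare the atom with a competitor of any size.

Call a device a *linear-readout reservoir of budget $S$* if its readouts are indexed by the vectors $w$ of a real Hilbert space and satisfy the following condition. Given the input history $u$, the output has mean $\langle w,f(u)\rangle$ and variance at least $\|w\|^2$, and the average of $\|f(u)\|^2$ over inputs is at most $S$.

Any source that sends $\bar n$ photons per symbol to homodyne detectors of efficiency $\eta<1$ qualifies, with $S=4\eta\bar n/(1-\eta)$. Indeed, the detector noise has density $1-\eta$, and the squared mean field is at most the photon flux. This covers networks of emitters, squeezed sources and ensembles of copies.

Let $\mathbb G$ be the circle $\mathbb R/2\mathbb Z$, represented by $(-1,1]$, or a finite subgroup such as the bits $\{0,1\}$. In this subsection the inputs are independent and uniform on $\mathbb G$, and errors are also averaged over them. A class $\mathcal C$ of real functions in $L^2(\mathbb G^M)$ is *translation invariant* if it is closed under $F\mapsto F(\cdot+s)$ for all $s\in\mathbb G^M$. Periodic Sobolev and Hölder balls are examples, as are the Boolean functions of bounded degree.

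**Theorem 2 (Near-optimality).** *Let $\mathcal C$ be translation invariant. Suppose some linear-readout reservoir of budget $S\ge1$ reaches root-mean-square error $\epsilon$ on every $F\in\mathcal C$.*

*(a) For $r=1$, one pair of masks with $\gamma T\le C\eta^{-1}SM^4\ln^3(2MS)$ lets the atom reach error $3\epsilon$ on every $F\in\mathcal C$ in a single run.*

*(b) If $\mathcal C$ contains $D$ distinct functions $\cos(\pi n\cdot\mathbf u)$ with $n\in\mathbb Z^M$, and $\epsilon\le\frac12$, then $S\ge D/(4\epsilon^2)$.*

Many emitters can thus be exchanged for one emitter and a slower clock, at a rate nearly linear in their budget. For $\eta<1$ the atom itself has budget at most $2\eta\gamma T/(1-\eta)$ under any drive. Consider the class of all translates of $D$ such cosines, with $r=1$ and $\epsilon\le\frac12$. The shortest clock period $T_\star$ that reaches error $\epsilon$, over all delays and masks, then satisfies

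$$
\frac{1-\eta}{8\eta}\,\frac{D}{\epsilon^2}\ \le\ \gamma T_\star\ \le\ \frac{CM^4\ln^3(M/\epsilon)}{\eta}\,\frac{D}{\epsilon^2}.\tag{4}
$$

### 2.5 The mirror has to recede

**Theorem 3 (Error floor at fixed distance).** *Fix $\tau$. Allow any clock period and any bounded piecewise-continuous drive that, in each period, depends only on the input of that period. Let $\hat y_k$ result from any measurement of the light that leaves during period $k\ge1$. Then*

$$
\sup_u\big[\mathbb E(\hat y_k-u_{k-1})^2\big]^{1/2}\ge\tfrac1{18}\,e^{-3\gamma_1\tau/2}.
$$

Stronger pulses, a slower clock and a nonlinear readout therefore cannot replace the growth of $\tau$ in Corollary 1.

## 3 Discussion

The count of one atom survives when measurement noise is included. The atom supplies the nonlinearity, while the loop holds both the memory and the ensemble. Table 1 compares the two guarantees.

| | Ref. [5], certified operating point | Corollary 2 |
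|---|---|---|
| Atom | linear transducer | full two-level dynamics |
| Field | finite comb of modes | open waveguide with delay |
| Drive | rectangular pulses | two-quadrature masks |
| Readout | powers up to order $d$ | linear |
| Repetitions | factorial in $d$, exponential in $M$ | one |
| Bandwidth | exponential in $M$ | polynomial in $M$ and $1/\epsilon$ |
| $\gamma T$ | $O(M\ln M+\ln\epsilon^{-1})$ per repetition | $O(M^4\mathcal L^3/\eta\epsilon^2)$ in total |

*Table 1. Resources sufficient for a Volterra target of depth $M$ and order $d$.*

These are results about Eq. (1), which omits dephasing, dispersion and higher atomic levels. Our pulses are far shorter than those idealizations allow on current platforms, and we have not optimized their exponents. At fixed $r<1$ universality persists, but our cost bound is no longer polynomial in $M$. Cosine networks are easy to evaluate classically, so no computational speed-up is implied.

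We do not know whether a Rabi frequency of order $\gamma$ suffices for polynomial cost, or what the optimal power of $M$ is in Eq. (4).

## 4 Methods

### 4.1 Dynamics with delayed feedback

Put $g=\gamma/2$ and $\kappa=\sqrt{\gamma_1\gamma_2}=rg$. Write $t=n\tau+x$ with $0\le x<\tau$, and call $n$ the *pass*. Let $b_n(x)=b(n\tau+x)$. Within pass $n$ the atom meets three distinct channels, $b_n$, $b_{n-1}$ and the loss field. Their couplings $L_c$ are $\sqrt{\gamma_1}\sigma$, $\sqrt{\gamma_2}e^{-i\phi}\sigma$ and $\sqrt{\gamma_0}\sigma$. The evolution over the pass is the unitary solution of the Hudson–Parthasarathy equation [16]

$$
dU=\Big[\sum_c\big(L_c\,dB_c^\dagger-L_c^\dagger\,dB_c\big)-\mathsf K\,dx\Big]U,\qquad \mathsf K=iH_{\rm sys}+\tfrac12\sum_cL_c^\dagger L_c,\tag{5}
$$

where $H_{\rm sys}$ is the drive term of Eq. (1). The product over passes, $W(t)$, is the precise meaning of Eq. (1).

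The outgoing field in pass $n$ is $b_{\rm out}=e^{i\phi}b_{n-1}(x)$, after its second encounter with the atom. The variable $\int w\,dI$ is the measured value of $\sqrt\eta\int w\,(b_{\rm out}+b_{\rm out}^\dagger)$ plus independent Gaussian noise of variance $(1-\eta)\int w^2$. These quadratures commute and never interact again. Their joint distribution in the evolved state is therefore the law of the record, back-action included.

### 4.2 The pulse programme

A *phase gate* of angle $\theta$ is an atomic unitary $G$ with $G^\dagger\sigma G=e^{i\theta}\sigma$. We build it from three constant pieces of duration $h/3$: a quarter turn about the $y$ axis, a rotation by $\theta$ about the $x$ axis, and the opposite quarter turn. The middle amplitude is $3\theta/h$. An angle affine in $u_k$ therefore gives a drive of the form (2).

Choose $z\in\{\pm1\}$ with $z\cos\phi\ge0$, and define

$$
\omega=-e^{i\phi},\quad \mu=g+\kappa ze^{i\phi},\quad \xi=e^{-MR(1-r)/r},\quad \alpha=\xi\big(\sqrt{\gamma_2}+z\sqrt{\gamma_1}e^{i\phi}\big)\frac{1-e^{-\mu/g}}{\mu}.\tag{6}
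$$

Then $\Lambda=1/(r\xi^2)$. Since $\operatorname{Re}\mu\ge g$ and $|\mu|\le2g$,

$$
|\alpha|\ge0.3\,\xi\sqrt{\gamma_1+\gamma_2}\,/g.\tag{7}
$$

The interval $[0,\tau)$ contains $N$ disjoint lanes, and any remainder is undriven. Consider the lane with parameters $a=(a^{(0)},\dots,a^{(M-1)})$ and $\beta$. In pass $n=kR+\nu$, with $0\le\nu<R$, it runs through four stages.

1. **Clearing.** There are $K$ cells. Each consists of a wait $1/(4g)$, a pulse, and another wait $1/(4g)$. The pulse is a phase gate of angle $\pi$ for odd $n$ and $0$ for even $n$. The end of this stage is the *entry* of the lane.

2. **Launch.** If $\nu=R/2$, a pulse takes $|0\rangle$ to $|+\rangle=(|0\rangle+|1\rangle)/\sqrt2$, and we call $n$ a *launch pass*. Otherwise this slot of duration $h$ is undriven.

3. **Transport.** For $j=1,\dots,M$ there is a wait $R/\kappa$ followed by a phase gate of angle $\theta_{j,n}=a^{(M-j)}u_k+\mathbf 1_{j=M}\,\chi_\nu$. Here $|\chi_\nu|\le\pi$ and
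$$
e^{i\chi_\nu}=e^{i\beta}\,\frac{|\alpha|}{\alpha}\,z^\nu\,\omega^{-(MR+\nu-R/2)}.\tag{8}
$$

4. **Reading.** There is a wait $1/g$, during which the lane's window equals $z^\nu/(\sqrt\eta\,|\alpha|)$. The window vanishes elsewhere.

The offset $\chi_\nu$ turns the trapped excitation into one that radiates, as in phase-controlled switching from subradiance to superradiance [17].

### 4.3 Logic of the proof

Grimsmo [18] showed that successive passes act as a cascade of copies of the atom. Vodenkova et al. [19] observed that resetting the emitter turns this cascade into a spin chain with a product initial state. We have no resets, and the lossless chain relaxes only slowly by itself [19]. The first step shows that the clearing pulses act as an approximate reset whatever has happened before (Sec. S.2). This isolates the lanes and prevents errors from accumulating during the run (Sec. S.3).

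Inside a lane, a single excitation spreads over passes with Poisson weights, as in the known spontaneous-emission solution [20]. Successive excitations are launched $R$ passes apart and spread over about $\sqrt{MR}$ passes. For $R\gg M$ they rarely meet, and each crosses gate $j$ within the intended period. A comparison inequality for two-excitation amplitudes makes this rigorous (Sec. S.4). Means and covariances follow in Sec. S.5.

# Supplementary Information

Sections S.1–S.5 prove Theorem 1. Section S.6 proves the corollaries, and Secs. S.7 and S.8 prove Theorems 2 and 3. By linearity we may take the initial state $\psi$ to be pure. We write $Z=[\sigma^\dagger,\sigma]=2\sigma^\dagger\sigma-1$.

## S.1 Three identities and short pulses

Let $U$ solve Eq. (5) with $U(0)=1$, for a finite-dimensional system with bounded piecewise-continuous coefficients. For a system operator $X$ put $X(x)=U(x)^\dagger XU(x)$. Let $\Phi$ have finite mean photon number; it may be entangled with other registers. Then

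$$
\langle\Phi,(U(x)-1)\Phi\rangle=\int_0^x\Big[\sum_c\big(\langle b_c(y)\Phi,L_cU(y)\Phi\rangle-\langle\Phi,L_c^\dagger U(y)b_c(y)\Phi\rangle\big)-\langle\Phi,\mathsf KU(y)\Phi\rangle\Big]dy,\tag{S1}
$$

$$
U(x)^\dagger b_c(y)U(x)\Phi=b_c(y)\Phi+\mathbf 1_{y<x}\,L_c(y)\Phi\quad\text{for almost every }y.\tag{S2}
$$

If $X$ commutes with every $L_c$, then $X(x)\Phi$ is absolutely continuous and

$$
\frac{d}{dx}X(x)\Phi=[\mathsf K,X](x)\,\Phi+\sum_c[L_c^\dagger,X](x)\,b_c(x)\Phi.\tag{S3}
$$

On exponential vectors these are the first fundamental formula, the input–output relation and the Heisenberg equation of quantum stochastic calculus [16]. They extend to $\Phi$ because exponential vectors span a core for the square root of the number operator, and $\sum_c\int\|b_c(y)\Phi\|^2dy$ is the mean photon number.

By (S2), an annihilator moved through $W(t)$ to the initial vacuum leaves one insertion of $\sigma$ for each encounter with the atom. Hence $b_n(x)W(t)\psi$ vanishes before the first encounter and has norm at most $\sqrt{\gamma_1}$ before the second. Iterating at distinct points gives

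$$
\|b_{m_1}(y_1)\cdots b_{m_j}(y_j)W(t)\psi\|\le(\sqrt{\gamma_1}+\sqrt{\gamma_2})^j.\tag{S4}
$$

The same bound holds if we insert unitaries that do not act on the field, or substitute them for parts of the evolution.

**Lemma 1 (Short pulses).** *Let $U$ be the evolution over a slot of duration $h$, and let $G$ be the atomic unitary generated there by the drive alone. Suppose $\|\Phi\|\le1$. Suppose also that, on the slot, the returning channel satisfies $\|b(y)\Phi\|\le\sqrt{\gamma_1}$ and the other channels are in vacuum. Then $\|(U-G)\Phi\|\le\sqrt{6gh}$.*

*Proof.* The process $G(y)^\dagger U(y)$ solves Eq. (5) with no Hamiltonian and with couplings $G(y)^\dagger L_cG(y)$. For it, the integrand of (S1) has modulus at most $2\kappa+g\le3g$. Therefore $\|(U-G)\Phi\|^2=2\operatorname{Re}\langle\Phi,(1-G^\dagger U)\Phi\rangle\le6gh$. ∎

## S.2 Clearing a lane

**Lemma 2 (Open-loop reset).** *At the entry time $t$ of any lane in any pass,*

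$$
\|\sigma W(t)\psi\|\le0.96^K+C\sqrt{gh}.
$$

*Proof.* The idea is that the returning light cannot sustain the excitation both just before and just after a sign flip. Put $v_n(x)=W(t)^\dagger\sigma W(t)\psi$ at $t=n\tau+x$, and $v_{-1}=0$. While the drive is off, (S2) and (S3) give

$$
v_n'=-gv_n+\kappa e^{i\phi}\,W(t)^\dagger ZW(t)\,v_{n-1}.\tag{S5}
$$

Since $\kappa\le g$, the quantity $\sup_n\|v_n\|$ does not increase during a wait. Since $Z\sigma=-\sigma$,

$$
(\|v_n\|^2)'=-2g\|v_n\|^2+2\kappa q_n,\qquad q_n=-\operatorname{Re}\big(e^{i\phi}\langle v_n,v_{n-1}\rangle\big).
$$

Let $\Phi$ be the state just before a clearing pulse. Lemma 1, applied to $\Phi$ and to $G^\dagger\sigma G\Phi$, gives

$$
\|(U^\dagger\sigma U-G^\dagger\sigma G)\Phi\|\le\zeta:=2\sqrt{6gh}.
$$

So the pulse changes $v_n$ to $(-1)^nv_n$, up to an error of norm at most $\zeta$.

Let $\lambda=\sup_n\|v_n\|$ at the start of a cell, and put $\bar\lambda=\lambda+\zeta$. During both waits $\|v_n\|\le\bar\lambda$, so $|q_n|\le\bar\lambda^2$ and $|q_n'|\le4g\bar\lambda^2$. The values of $q_n$ on the two sides of the pulse sum to at most $2\zeta\bar\lambda$. On one of the two waits, therefore,

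$$
q_n\le\zeta\bar\lambda+4g\bar\lambda^2y\quad\text{at distance }y\le1/(4g)\text{ from the pulse.}
$$

The deficit $d_n=\bar\lambda^2-\|v_n\|^2$ starts nonnegative and drops by at most $2\zeta\bar\lambda$ at the pulse. During the waits it obeys

$$
d_n'=-2gd_n+2(g\bar\lambda^2-\kappa q_n).
$$

The source term is nonnegative, and its integral over the wait just selected is at least $\bar\lambda^2/4-\zeta\bar\lambda/2$. The two waits last $1/(2g)$ in total. At the end of the cell, then,

$$
d_n\ge e^{-1}\big(\bar\lambda^2/4-\zeta\bar\lambda/2\big)-2\zeta\bar\lambda,\qquad \|v_n\|^2\le0.91\bar\lambda^2+3\zeta\bar\lambda\le(0.96\bar\lambda+1.6\zeta)^2.
$$

Each cell thus replaces $\lambda$ by at most $0.96\lambda+2.6\zeta$. Initially $\lambda\le1$, so after $K$ cells $\lambda\le0.96^K+65\zeta$. ∎

## S.3 Isolating two lanes

Fix an input sequence, a period $k\ge M$ and two lanes, which may coincide. Put

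$$
J=\lceil10MR/r\rceil,\qquad n_1=\max(0,kR-J),\qquad n_2=(k+1)R-1.
$$

We define an *idealized evolution* by making two changes in these lanes, during the passes $n_1\le n\le n_2$ only.

- At each entry, the atom is swapped with a fresh qubit in state $|0\rangle$.
- The evolution over the launch slot and over each transport gate is replaced by the corresponding atomic unitary $G$.

Let $\Psi$ and $\tilde\Psi$ be the true and idealized states at time $(k+1)T$. The fresh qubits are spectators in $\Psi$.

**Lemma 3 (Idealization error).** $\ \|\Psi-\tilde\Psi\|\le\delta_1:=CJ\big(0.96^K+M\sqrt{gh}\big)$.

*Proof.* Telescope over the changes, keeping the true evolution before each change and the idealized evolution after it. Each term is then the error of one change applied to a true state $\Phi$. A swap contributes $\sqrt2\,\|\sigma\Phi\|$, which Lemma 2 bounds. A slot contributes at most $\sqrt{6gh}$ by Lemma 1. There are at most $2J$ passes, with one swap and $M+1$ slots per lane in each. ∎

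In the idealized evolution, the operations of a chosen lane after its entry in pass $n$ take three inputs. These are a fresh qubit, vacuum fields, and the light emitted in the same lane in pass $n-1$. We can therefore move these operations ahead of everything else that occurs from pass $n_1$ onward. Up to a final unitary that does not touch the light in the two reading windows,

$$
\tilde\Psi=VV'\Phi_0.\tag{S6}
$$

Here $V$ and $V'$ are the transport and reading stages of the two lanes. They act on disjoint registers, and $V'$ is omitted if the lanes coincide. The vector $\Phi_0$ is $W(n_1\tau)\psi$ tensored with the fresh qubits, prepared in $|+\rangle$ for launch passes and in $|0\rangle$ otherwise.

## S.4 Transport along a lane

Within a lane, let $x$ now count undriven time since the entry. The gates lie at $x_j=jR/\kappa$, and the reading window is $[x_M,x_M+1/g]$. Note that $\xi=e^{-(g-\kappa)x_M}$.

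Let $\sigma_n$ act on the qubit of pass $n$, and let $V(x)$ be the product over passes of the evolutions up to $x$. By the Itô product rule, $V(x)$ solves Eq. (5) between gates for a cascaded system [21]. The channel $b_{n-1}$ has coupling $\sqrt{\gamma_1}\sigma_{n-1}+\sqrt{\gamma_2}e^{-i\phi}\sigma_n$, each qubit has its own loss channel, and

$$
\mathsf K=\sum_n\sigma_n^\dagger\big(g\sigma_n+\kappa e^{i\phi}\sigma_{n-1}\big).
$$

Qubit operators with index outside $[n_1,n_2]$ are omitted.

Apart from detector noise, the lane's output in period $k$ is $A+A^\dagger$, where

$$
A=\frac1{|\alpha|}\sum_{n=kR}^{n_2}z^n\int_0^{1/g}e^{i\phi}b_{n-1}(x_M+y)\,dy.
$$

By (S2), $V^\dagger AV=A+Q$, with

$$
Q=\frac1{|\alpha|}\sum_{n=kR}^{n_2}z^n\int_0^{1/g}\big(\sqrt{\gamma_2}\,\sigma_n+\sqrt{\gamma_1}e^{i\phi}\sigma_{n-1}\big)(x_M+y)\,dy.
$$

Equation (7) and $\gamma_1+\gamma_2\ge2rg$ give

$$
[A,A^\dagger]\le6R\Lambda,\qquad \|Q\|\le\frac{(\sqrt{\gamma_1}+\sqrt{\gamma_2})R}{g|\alpha|}\le\frac{5R}{\xi}.\tag{S7}
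$$

Put $\Gamma=6R/\xi$ if $n_1>0$, and $\Gamma=0$ if $n_1=0$. Call a vector $\Phi$ of norm at most one *admissible* for the lane if:

- the lane's qubits are in their prepared product state;
- the lane's fields other than $b_{n_1-1}$ are in vacuum;
- $\|b_{n_1-1}(x)\Phi\|\le\Gamma\sqrt{\gamma_1}$ along the lane.

The vector $\Phi_0$ is admissible. Every admissible vector satisfies $A\Phi=0$.

**Lemma 4 (Transport).** *Let $R\ge16$. Put $m_*=(k-M)R+R/2$, $\ \Theta=a\cdot\mathbf u_k+\beta$ and $\vartheta=2e^{-R/(64M)}$. Every admissible $\Phi$ satisfies*

$$
\|Q\Phi-e^{i\Theta}\sigma_{m_*}\Phi\|\le\delta_2:=CMR^2\vartheta.
$$

*Proof.* Let $\Pi(x)$ be a Poisson process of rate $\kappa$. Put

$$
p_j(x)=e^{-(g-\kappa)x}\,\mathbb P(\Pi(x)=j),\qquad t_m(x)=\Gamma\,\mathbb P(\Pi(x)>m-n_1).
$$

Then $p_j'=-gp_j+\kappa p_{j-1}$ and $t_m'=\kappa(t_{m-1}-t_m)$. Along the lane $\kappa x\le MR+1$. The Poisson tail bound $\mathbb P(|\Pi(x)-\kappa x|\ge s)\le2\exp[-s^2/(2\kappa x+2s/3)]$ therefore gives

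$$
\mathbb P\big(|\Pi(x)-\kappa x|\ge R/4\big)\le\vartheta.\tag{S8}
$$

*Step 1: excitations rarely meet.* For $n_1\le m\le n\le n_2$, put $v_n=\sigma_n(x)\Phi$ and $v_{nm}=\sigma_n(x)\sigma_m(x)\Phi$, so that $v_{mm}=0$. At the boundary put $v_{n_1-1}=b_{n_1-1}(x)\Phi/\sqrt{\gamma_1}$ and $v_{n,n_1-1}=\sigma_n(x)v_{n_1-1}$. Both have norm at most $\Gamma=t_{n_1-1}$. Between gates, (S3) gives

$$
v_n'=-gv_n+\kappa e^{i\phi}Z_n(x)v_{n-1},
$$

$$
v_{nm}'=-2gv_{nm}+\kappa e^{i\phi}\big(Z_n(x)v_{n-1,m}+Z_m(x)v_{n,m-1}\big)\qquad(n>m).
$$

Gate $j$ multiplies $v_n$ by $e^{i\theta_{j,n}}$ and preserves $\|v_{nm}\|$. Define

$$
\rho_{nm}=\sum_{n'\ne m'}p_{n-n'}\,p_{m-m'}+t_m,
$$

where $n'$ and $m'$ run over the launch passes in $[n_1,n_2]$. Because $g\ge\kappa$,

$$
\rho_{nm}'\ge-2g\rho_{nm}+\kappa(\rho_{n-1,m}+\rho_{n,m-1}).
$$

Moreover $\rho_{nm}\ge\|v_{nm}\|$ at $x=0$, on the diagonal and on the boundary. Each $Z_n(x)$ is unitary, so variation of constants and induction on $n+m$ give $\|v_{nm}\|\le\rho_{nm}$.

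For $m=n-1$, the indices $n-n'$ and $m-m'$ differ by at least $R-1$. One of them is then at least $R/4$ away from $\kappa x$. By (S8),

$$
\|v_{n,n-1}(x)\|\le2\vartheta e^{-2(g-\kappa)x}+t_{n-1}(x).\tag{S9}
$$

*Step 2: reduction to linear transport.* Substituting $Z_n=2\sigma_n^\dagger\sigma_n-1$ and using (S9), we obtain

$$
v_n'=-gv_n+\kappa\omega\,\mathbf 1_{n>n_1}v_{n-1}+f_n,\qquad \|f_n(y)\|\le2\kappa\big(2\vartheta e^{-2(g-\kappa)y}+t_{n-1}(y)\big).
$$

For $n=n_1$ the whole boundary term is placed in $f_n$. Let $v_n^\circ$ be the solution with $f=0$ and with the same gates and initial values. Its propagator from $(m,y)$ to $(n,x)$ has modulus at most $p_{n-m}(x-y)$. Also,

$$
\sum_mp_{n-m}(x-y)\le e^{-(g-\kappa)(x-y)},\qquad \sum_mp_{n-m}(x-y)\,t_{m-1}(y)\le t_{n-1}(x),
$$

where the second inequality uses the independent increments of $\Pi$. Duhamel's formula yields

$$
\|v_n(x)-v_n^\circ(x)\|\le2\kappa x\big(2\vartheta e^{-(g-\kappa)x}+t_{n-1}(x)\big).
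$$

Now take $n\ge kR-1$ and $x$ in the reading window. If $n_1=0$, then $t_{n-1}=0$. Otherwise Markov's inequality for $e^{\Pi(x)}$ and the choice of $J$ give

$$
t_{n-1}(x)\le\Gamma\,\mathbb P(\Pi(x)\ge J-1)\le\frac{6R}{\xi}\,e^{4MR+1-J}\le\xi\vartheta.
$$

In both cases

$$
\|v_n(x)-v_n^\circ(x)\|\le12MR\,\xi\vartheta.\tag{S10}
$$

*Step 3: the phase collected.* For $x=x_M+y$ in the reading window, the linear solution is

$$
v_n^\circ(x)=e^{-(g-\kappa)x}\sum_{m\ \rm launch}\mathbb E_\Pi\Big[\mathbf 1_{m+\Pi(x)=n}\ \omega^{\Pi(x)}\prod_{j=1}^Me^{i\theta_{j,m+\Pi(x_j)}}\Big]\sigma_m\Phi.
$$

Let $\mathcal I$ be either $\{kR,\dots,n_2\}$ or this set shifted down by one. Multiply by $z^n$ and sum over $n\in\mathcal I$.

For $m\ne m_*$ the events $m+\Pi(x)\in\mathcal I$ are disjoint, and each forces $|\Pi(x)-\kappa x|\ge R/2-2\ge R/4$. These terms contribute at most $\xi\vartheta$ in norm.

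For $m=m_*$, consider the event that $\Pi$ deviates from its mean by less than $R/4$ at each of $x_1,\dots,x_M,x$. Its complement has probability at most $(M+1)\vartheta$. On this event $m_*+\Pi(x)\in\mathcal I$, and the pass $m_*+\Pi(x_j)$ belongs to period $k-M+j$. The input-dependent angles therefore add up to $a\cdot\mathbf u_k$. At the last gate $MR+\nu-R/2=\Pi(x_M)$. By Eq. (8), and since $R$ is even, the summed integrand equals

$$
\frac{|\alpha|}{\alpha}\,e^{i\Theta}\,(z\omega)^{\Pi(x)-\Pi(x_M)}.
$$

The unrestricted expectation of the last factor is $e^{\kappa y(z\omega-1)}$, and $g-\kappa z\omega=\mu$. Hence

$$
\Big\|\sum_{n\in\mathcal I}z^nv_n^\circ(x)-\frac{|\alpha|}{\alpha}\,\xi e^{-\mu y}e^{i\Theta}\sigma_{m_*}\Phi\Big\|\le(2M+3)\,\xi\vartheta.\tag{S11}
$$

Insert (S10) and (S11), for both choices of $\mathcal I$, into $Q\Phi$. By the definition of $\alpha$, the main terms integrate to $e^{i\Theta}\sigma_{m_*}\Phi$. By Eq. (7), the error is at most $5(12MR^2+2M+3)\vartheta$. ∎

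## S.5 Proof of Theorem 1

Let $\Delta=A+A^\dagger-\cos\Theta$ be the error of one lane, without detector noise. Primes refer to the other lane.

**Moments in the idealized state.** Write $V^\dagger\Delta V=\mathsf B+\mathsf B^\dagger$, where $\mathsf B=A+Q-e^{i\Theta}/2$. Put $\Sigma=e^{i\Theta}(\sigma_{m_*}-\frac12)$. Lemma 4 says that $\|(\mathsf B-\Sigma)\Phi\|\le\delta_2$ for admissible $\Phi$. Also $\langle+|\Sigma|+\rangle=0$ and $\|\Sigma|+\rangle\|=\frac12$.

We will choose $\delta_2\le\frac12$. Then $\|\mathsf B\Phi_0\|\le1$, and (S7) gives $\|\mathsf B^\dagger\Phi_0\|^2\le1+6R\Lambda$. Therefore

$$
\langle\tilde\Psi,\Delta^2\tilde\Psi\rangle\le CR\Lambda.
$$

For distinct lanes, (S6) gives

$$
\langle\tilde\Psi,\Delta\Delta'\tilde\Psi\rangle=2\operatorname{Re}\big(\langle\Phi_0,\mathsf B\mathsf B'\Phi_0\rangle+\langle\mathsf B\Phi_0,\mathsf B'\Phi_0\rangle\big).
$$

The vector $\mathsf B'\Phi_0=(Q'-e^{i\Theta'}/2)\Phi_0$ has norm at most one. It comes from $\Phi_0$ by an operator of norm at most $6R/\xi$ that acts on the primed lane only. It is therefore admissible for the unprimed lane. In each inner product we may thus replace $\mathsf B$ by $\Sigma$, at a cost of $\delta_2$. Both products then vanish, because the unprimed qubit $m_*$ is in state $|+\rangle$ in both $\Phi_0$ and $\mathsf B'\Phi_0$. Hence

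$$
|\langle\tilde\Psi,\Delta\Delta'\tilde\Psi\rangle|\le4\delta_2.
$$

**Return to the true state.** By (S4) and (S7), a product of $j$ factors $A$ or $A'$ maps $\Psi$, and also $\tilde\Psi$, to a vector of norm at most $(5R/\xi)^j$. Normal ordering, with $[A,A^\dagger]\le6R\Lambda$ and $\xi^{-2}\le\Lambda$, then gives

$$
\|\Delta\Delta'\Psi\|+\|\Delta\Delta'\tilde\Psi\|\le CR^2\Lambda
$$

for equal or distinct lanes. By Lemma 3, the true and idealized expectations of $\Delta\Delta'$ differ by at most $C\delta_1R^2\Lambda$.

**Choice of parameters.** First take an even $R\ge16$ of order $M\ln(M/\delta)$ such that $\delta_2\le\delta/8$. Next take

$$
K=\lceil CMR/r\rceil,\qquad \sqrt{gh}=\frac{r\delta}{CM^2R^3\Lambda},
$$

with $C$ large. Since $\ln(JR^2\Lambda/\delta)=O(MR/r)$, the true and idealized expectations then differ by at most $\delta/2$. One lane has length

$$
K\Big(\frac1{2g}+h\Big)+(M+1)h+\frac{MR}{\kappa}+\frac1g\le\frac{CMR}{r\gamma},
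$$

so $N$ lanes fit in the stated delay.

In the true state we now have $\mathbb E\Delta_\ell^2\le CR\Lambda$, and $|\mathbb E\Delta_\ell\Delta_{\ell'}|\le\delta$ for $\ell\ne\ell'$. The detector adds independent noise of variance at most $6R\Lambda/\eta$ to each lane. Expanding the square gives Eq. (3). The bound on $|\Omega|$ follows from Sec. 4.2. ∎

## S.6 Proofs of the corollaries

*Proof of Corollary 1.* For each integer $s\ge2$, apply Theorem 1 with $M=s$ and $\delta=1/s$. Use all neurons with $a\in\frac\pi2\{-s,\dots,s\}^s$ and $\beta\in\{0,\frac\pi2\}$, each repeated $\lceil sR\Lambda\rceil$ times. Choose sufficient delays $\tau_s$ increasing to infinity. For $\tau_s\le\tau<\tau_{s+1}$, use the $s$-th list and set $k_0=s$.

The neurons in all these lists span an algebra that contains the constants and separates the points of $[-1,1]^{\mathbb N}$. By the Stone–Weierstrass theorem, a finite combination with coefficient vector $f$ is uniformly within $\epsilon/2$ of $F$. For large $s$ all its neurons are in the list. Divide each coefficient equally among the copies of its neuron. The right side of Eq. (3) is then at most $(C\|f\|_2^2/\eta+\|f\|_1^2)/s$, which is below $\epsilon^2/4$ for large $s$. ∎

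*Proof of Corollary 2.* We use the sampling argument of Maurey and Barron [22]. The Fourier series of the triangle wave gives

$$
u=\sum_{j\ge0}\frac{8}{\pi^2(2j+1)^2}\,\sin\Big((-1)^j\frac{(2j+1)\pi u}2\Big),\qquad|u|\le1,
$$

and its weights sum to one. Hence $u$ is the mean of $e^{i(au+\beta)}$ for a random pair $(a,\beta)$ with $\mathbb P(|a|>t)\le C/t$. Products of independent copies represent every monomial in the same way.

Choose a monomial of $F$ with probability equal to the modulus of its coefficient, and absorb the sign into $\beta$. Give the remaining probability to the zero neuron $(0,\pi/2)$. Then $F(\mathbf u)$ is the mean of $\cos(a\cdot\mathbf u+\beta)$, and $\mathbb P(\|a\|_1>t)\le Cd^2/t$.

Replace the neurons with $\|a\|_1>a_{\max}=Cd^2/\epsilon$ by the zero neuron. This changes the mean by at most $\epsilon/8$, and every remaining neuron is $a_{\max}$-Lipschitz in the maximum norm. Draw $N=\lceil CM\mathcal L/(\eta\epsilon^2)\rceil$ samples. A grid of mesh $\epsilon/(16a_{\max})$ has at most $e^{CM\mathcal L}$ points. By Hoeffding's inequality and a union bound, some sample average is within $\epsilon/4$ of its mean on the whole grid. That average is within $\epsilon/2$ of $F$ everywhere.

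Apply Theorem 1 to this sample with $c_\ell=1/N$ and $\delta=\epsilon^2/8$. Here $\Lambda=1$ and $R\le CM\mathcal L$, so the right side of Eq. (3) is at most $\epsilon^2/4$. The four resource bounds follow by substitution. ∎

## S.7 Proof of Theorem 2

We first bound the competitor mode by mode. The bound is a Fourier form of the noisy-capacity formula of Refs. [12, 13], obtained by averaging over the group in the manner of Hunt and Stein.

The competitor's mean-square error is at least $\|F-\langle w,f\rangle\|_{L^2}^2+\|w\|^2$. Replacing $f$ by its conditional expectation given the last $M$ inputs increases neither this expression nor the budget. Expand in the distinct characters $e_n(\mathbf u)=e^{i\pi n\cdot\mathbf u}$ of $\mathbb G^M$, extending $\langle\cdot,\cdot\rangle$ bilinearly. Put $S_n=\|\hat f_n\|^2$. Then $S_{-n}=S_n$ and $\sum_nS_n\le S$.

Fix $F\in\mathcal C$. Let $w_s$ minimize the quadratic expression above for the target $F(\cdot+s)$; it depends continuously on $s$. By Parseval's identity,

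$$
\sum_n\big|\hat F_ne_n(s)-\langle w_s,\hat f_n\rangle\big|^2+\|w_s\|^2\le\epsilon^2.
$$

Average over $s$, and let $\hat w_n$ be the Fourier coefficients of $s\mapsto w_s$. Jensen's inequality and Parseval's identity give

$$
\sum_n\Big(\big|\hat F_n-\langle\hat w_n,\hat f_n\rangle\big|^2+\|\hat w_n\|^2\Big)\le\epsilon^2.
$$

By the Cauchy–Schwarz inequality, each summand is at least $|\hat F_n|^2/(1+S_n)$. Thus

$$
\sum_n\frac{|\hat F_n|^2}{1+S_n}\le\epsilon^2\qquad\text{for every }F\in\mathcal C.\tag{S12}
$$

*(a)* Let $\mathcal N=\{n:S_n\ge1\}$. By (S12), discarding the modes outside $\mathcal N$ changes $F$ by at most $\sqrt2\,\epsilon$ in $L^2$. If $\mathcal N$ is empty, the zero window suffices. Otherwise apply Theorem 1 with $\delta=1/(8S)$. For each $n\in\mathcal N$, assign $N_n=\lceil4CRS_n/\eta\rceil$ lanes to $\cos(\pi n\cdot\mathbf u)$ and as many to $\sin(\pi n\cdot\mathbf u)$, where $C$ is the constant in Eq. (3). These masks do not depend on $F$.

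Divide the coefficients $\operatorname{Re}\hat F_n$ and $-\operatorname{Im}\hat F_n$ equally among the respective lanes. Since $1+S_n\le2S_n$ on $\mathcal N$, (S12) gives

$$
\frac{CR}\eta\|c\|_2^2\le\sum_{n\in\mathcal N}\frac{|\hat F_n|^2}{4S_n}\le\frac{\epsilon^2}2,\qquad \|c\|_1^2\le2\epsilon^2\sum_{n\in\mathcal N}(1+S_n)\le4S\epsilon^2.
$$

The right side of Eq. (3) is therefore at most $\epsilon^2$, and the total error is at most $(1+\sqrt2)\epsilon$. There are $N\le CRS/\eta$ lanes, so $\gamma T\le CSMR^3/\eta$ with $R\le CM\ln(2MS)$.

*(b)* Each of the $D$ cosines has squared norm at least $\frac12$ and is supported on its own pair of characters $e_{\pm n}$. By (S12), $S_n\ge1/(2\epsilon^2)-1\ge1/(4\epsilon^2)$ for each pair. Summing proves the claim. ∎

*Proof of Eq. (4).* By (S2) and $|\langle\sigma\rangle|\le\frac12$, the atom's mean current has modulus at most $\sqrt\eta(\sqrt{\gamma_1}+\sqrt{\gamma_2})\le\sqrt{2\eta\gamma}$. Its budget is thus at most $2\eta\gamma T/(1-\eta)$. The proof of (b), which does not use $S\ge1$, gives the lower bound. For the upper bound, apply Theorem 1 with $\delta=\epsilon^2/4$, and give $\lceil2CR/(\eta\epsilon^2)\rceil$ lanes to each cosine and to each corresponding sine. Every translate is a combination of one such pair, with coefficients of Euclidean norm one. ∎

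## S.8 Proof of Theorem 3

The argument is that a finite loop is empty with positive probability, and the atom alone cannot store a real number.

Fix every input except $u_{k-1}$. Let $\varrho$ be the state at time $kT$ of the atom together with the light between its two encounters. The law of $\hat y_k$ results from a measurement on $\varrho$ that does not depend on $u_{k-1}$. Let $P$ be the rank-two projection onto the states in which this light is vacuum.

This light entered during an interval of length at most $\tau$, as a fresh vacuum channel. Let $\Xi(y)$ be the vacuum-to-vacuum matrix element, in that channel, of the evolution over the first $y$ units of the interval. It solves Eq. (5) with the noise terms of that channel deleted. The Itô rule gives

$$
(\Xi^\dagger\Xi)'=-\gamma_1\Xi^\dagger\sigma^\dagger\sigma\,\Xi\ge-\gamma_1\Xi^\dagger\Xi.
$$

Hence $\operatorname{Tr}P\varrho\ge p:=e^{-\gamma_1\tau}$ for every drive.

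Suppose the error is at most $\epsilon$ for all inputs. Take $D=\lceil8/p\rceil\le9/p$ values of $u_{k-1}$ spaced by $2/D$, with corresponding states $\varrho_i$. Let $E_i$ be the measurement effect for the event that $\hat y_k$ is at distance less than $1/D$ from the $i$-th value. Then $\sum_iE_i\le1$, and Chebyshev's inequality gives $\operatorname{Tr}\varrho_i(1-E_i)\le\epsilon^2D^2$.

Since $\operatorname{Tr}P=2$, some $i$ has $\operatorname{Tr}PE_i\le2/D\le p/4$. For this $i$, in Hilbert–Schmidt norm,

$$
\sqrt p\le\|P\sqrt{\varrho_i}\|\le\|PE_i\sqrt{\varrho_i}\|+\|(1-E_i)\sqrt{\varrho_i}\|\le\frac{\sqrt p}2+\epsilon D.
$$

Therefore $\epsilon\ge p^{3/2}/18$. ∎
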